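\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks

\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\textsf{Reg}_{\alpha}(T)}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{A Short Regret Analysis of Joint Probing and Scheduling in Dense WLANs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A wireless controller can measure a few links before choosing one, at the price of a shorter transmission. Xu, Zhang and Zheng gave a contextual bandit algorithm for this problem, with a distribution-dependent and a distribution-independent regret bound. Their proof rests on the theory of combinatorial bandits with general rewards. We prove both bounds directly, with the stated constants, and quote only the Azuma--Hoeffding inequality. The value of a probing policy is an integral of a product of distribution functions. This yields one estimate for the regret on any predictably chosen set of rounds, and the two bounds correspond to two choices of the set. The proof also covers two points that the original passes over: an arm in a policy may go unobserved, and samples from nearby contexts have different distributions. One clause of the original theorem, on exact regret for non-adaptive Bernoulli probing, fails for the offline routine as printed. We prove it after correcting that routine's selection rule.
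\end{abstract}

\section{Introduction}
In a dense millimeter-wave WLAN, beamforming reveals the current rate of a link but uses time that could have carried data. A controller must therefore decide which access points (APs) to probe and which one to use. When the rate distributions are unknown and vary with the client's location, it must also learn them.

Xu, Zhang and Zheng~\cite{xu} treat this task as a contextual bandit problem. Their main result~\cite[Theorem~3]{xu} bounds the regret of an optimistic algorithm, for non-adaptive probing with general link rates and for adaptive probing with Bernoulli rates. Most of its proof is imported from Chen et al.~\cite{chen}, who use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality and comparison lemmas for monotone rewards to reduce to the analysis of Kveton et al.~\cite{kveton}. That analysis sorts the suboptimal rounds into an infinite sequence of cases.

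In this work, we show that none of these tools is needed. Our contributions are as follows.
\begin{itemize}
\item We use one integral formula for both kinds of probing. Estimation errors enter only through an integral over reward levels, so concentration at each single level suffices.
\item We derive both regret bounds from one inequality (Lemma~\ref{lem:main}). On all rounds it is the distribution-independent bound. On the suboptimal rounds it has the form $G\le\sqrt{CG}+C'$, and solving for $G$ gives the distribution-dependent bound.
\item We reprove the offline guarantees in a few lines. The greedy ratio improves from $\frac{e-1}{2e-1}$ to $\frac12$.
\item We analyze the algorithm with samples drawn at the true contexts, whereas the proof in~\cite{xu} treats them as drawn at mesh points. This takes one extra lemma (Lemma~\ref{lem:pool}), which can be skipped if that idealization is granted.
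\end{itemize}
Section~\ref{sec:scope} compares our statement with the printed one and explains the correction mentioned in the abstract.

\section{Related Work}
\noindent{\bf Combinatorial bandits}: The shortest earlier route that we know to bounds of this type combines two papers. Wang and Chen~\cite{wang} weight each arm's error by the probability of observing it, and replace the cases of~\cite{kveton} by ``reverse amortization,'' which reallocates regret among arms using gap-dependent sampling thresholds. Liu et al.~\cite{liu} replace the observation probabilities by indicators under the expectation. Both papers assume that values depend only on means, which fails for non-adaptive probing with general rates. Agarwal et al.~\cite{agarwal} prove an observation-weighted stability bound for general adaptive policies. Hu and Ghuge~\cite{hu} and Zhuo and Nagarajan~\cite{zhuo} obtain sharper worst-case rates, for different confidence bounds and without contexts, through a chain rule for Hellinger distance.

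We borrow the observation weights and the passage to indicators from~\cite{wang,liu,agarwal}. Our stability bound is just a telescoping product, as in cascading bandits~\cite{cascade}. In place of reverse amortization, we restrict a worst-case estimate to the bad rounds and solve for the regret. This device is known from reinforcement learning~\cite{jaksch} and from self-bounding arguments~\cite{zimmert}. It yields a bound in terms of the smallest gap rather than one gap per arm, which is exactly what the theorem of~\cite{xu} asserts.

\vspace{1ex}
\noindent{\bf Probing and contexts}: Greedy probing was studied by Goel et al.~\cite{goel}, and joint probing and play in~\cite{xu21,xu,xu25}. Our offline argument is the greedy recursion of Nemhauser et al.~\cite{nemhauser} with unequal budgets, as in~\cite{krause}. Uniform discretization of contexts is standard~\cite{slivkins}. The additional difficulty here is that each arm is sampled at its own set of contexts.

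\section{System Model and Problem Formulation}
We recall the model of~\cite{xu}.

\subsection{Contextual bandits with probing}
Let $A$ be a set of $N$ arms (APs), and let $2\le K\le N$. The contexts $x_1,\dots,x_T\in[0,1]$ are exogenous, and we regard them as fixed. In round $t$, arm $a$ has an outcome $Y_a\sim D_{a|x_t}$. The distributions $D_{a|x}$ are unknown and have finite support in $[0,1]$. Outcomes are independent across arms and rounds. We write $\mu_{a|x}$ for the mean of $D_{a|x}$, and $D_x=\prod_aD_{a|x}$.

After seeing $x_t$, the controller selects a \emph{decision} $\pi_t$. This is a rule that probes $k\le K$ arms and then, depending on their outcomes, plays an arm $a$. It earns $w_kY_a$, where $w_k=1-k/K$. The probed arms and the played arm are \emph{observed}.

\subsection{Non-adaptive and adaptive probing}
In the \emph{non-adaptive setting}, a decision fixes its probes in advance. In the \emph{adaptive setting}, the next probe and the choice to stop may depend on earlier outcomes. As in the theorem of~\cite{xu}, all arms in the adaptive setting are Bernoulli.

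In either setting, let $r(\pi|x)$ be the expected throughput of $\pi$ under $D_x$, and let $r^\star(x)=\max_\pi r(\pi|x)$. The \emph{gap} of a decision and the expected $\alpha$-approximation regret are
\begin{align*}
g(\pi|x)&=\alpha r^\star(x)-r(\pi|x),\\
\Reg&=\E\sum_{t=1}^Tg(\pi_t|x_t).
\end{align*}

\subsection{Assumption on the context space}
The expected throughput of every decision $\pi$ of the setting is Lipschitz in the context:
\begin{equation}\label{eq:lip}
|r(\pi|x)-r(\pi|x')|\le L|x-x'|.
\end{equation}
This is the assumption of~\cite[Section~III-D]{xu}, where a decision is written $(S,a)$ and the played arm $a$ depends on the probing results. It extends to randomized decisions by averaging. It also makes $r^\star(x)$ and every $\mu_{a|x}$ $L$-Lipschitz.

\section{The Offline Case}
Throughout, $P$ and $Q$ are product distributions with finite support in $[0,1]^A$, and are Bernoulli in the adaptive setting. Under $P$, arm $a$ has mean $\mu_a(P)$ and cumulative distribution function (CDF) $F^P_a$.

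\subsection{One formula for both settings}
A \emph{plan} $p=(a_1,\dots,a_k;b)$ is a list of distinct arms with $0\le k<K$. For $\tau\in[0,1]$, the decision $(p,\tau)$ probes $a_1,\dots,a_k$ in order, stopping at the first $1$ in the adaptive setting. It plays the best probed arm if some probed outcome is at least $\tau$, and plays $b$ otherwise. Let $\rho_a(P)$ be the probability that it observes arm $a$. Note that it observes at most $K$ arms.

Put $u_i=w_k$ in the non-adaptive setting and $u_i=w_i$ in the adaptive setting. Define
\begin{align}
V_p(P,\tau)&=\E_P\max\{u_1Y_{a_1},\dots,u_kY_{a_k},w_k\tau\}\label{eq:max}\\
&=1-\int_{w_k\tau}^1\prod_{i=1}^kF^P_{a_i}(y/u_i)\,dy,\label{eq:int}
\end{align}
and $V_p(P)=V_p(P,\mu_b(P))$. The maximum in~\eqref{eq:max} is what $(p,\tau)$ would earn if arm $b$ always returned $\tau$. Whether $b$ is played is independent of $Y_b$. Hence the expected throughput of $(p,\tau)$ under $P$ is
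\begin{equation}\label{eq:true}
V_p(P,\tau)-w_k\rho_b(P)\bigl(\tau-\mu_b(P)\bigr).
\end{equation}

\begin{observation}\label{obs}
The optimal expected throughput under $P$ is $\max_pV_p(P)$.
\end{observation}

Indeed, a $K$-th probe leaves no throughput. A non-adaptive decision does best by comparing the largest probed outcome with the largest unprobed mean. An adaptive decision does best by playing the first $1$ it sees, so it is described by the arms it probes while seeing zeros and the unprobed arm it then plays.

\subsection{The offline algorithms}
Let $f(S)=\E_P\max_{a\in S}Y_a$, with $f(\emptyset)=0$. The algorithms of~\cite{xu} build a chain $\emptyset=S_0\subset\dots\subset S_{K-1}$, each time adding an arm that increases $f$ most. The arm $b$ is always an unprobed arm of largest mean. We consider three cases.
\begin{enumerate}
\item[(i)] \emph{Non-adaptive, general arms} \cite[Algorithm~2]{xu}. Probe the set $S_k$ of largest score $w_kf(S_k)$, or nothing if $f(S_k)<\max_a\mu_a(P)$. Here $\alpha=\frac{e-1}{2e-1}$, or any larger value up to $\frac12$.
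\item[(ii)] \emph{Adaptive, Bernoulli arms} \cite[Algorithm~3]{xu}. Probe in the greedy order, with the optimal stopping rule for that order. Here $\alpha=1$, or any smaller value down to $\frac{e-1}{2e-1}$.
\item[(iii)] \emph{Non-adaptive, Bernoulli arms.} Probe the set $S_k$ whose plan has the largest value $V_p(P)$. Here $\alpha$ is as in (ii). This is the corrected selection rule (Remark~\ref{rem:fix}).
\end{enumerate}

\begin{lemma}\label{lem:off}
In each case the output is a plan $p$ with $V_p(P)\ge\alpha\max_{p'}V_{p'}(P)$.
\end{lemma}
\begin{IEEEproof}
In case (i), the value of the output is at least the largest score. Let an optimal plan have $k$ probes, and let $U$ be its set of $k+1$ arms. By Jensen's inequality its value is at most $w_kf(U)$. If $k=0$, this is at most $2w_1f(S_1)$. If $k\ge1$, then for $j<k$,
\begin{align*}
f(U)-f(S_j)&\le\sum_{a\in U}\bigl[f(S_j\cup\{a\})-f(S_j)\bigr]\\
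&\le(k+1)\bigl[f(S_{j+1})-f(S_j)\bigr],
\end{align*}
where the first inequality holds outcome by outcome. Thus $f(U)-f(S_k)\le(1+1/k)^{-k}f(U)\le f(U)/2$. So some score is at least half the optimum.

For Bernoulli arms, put $a_{k+1}=b$ and $u_{k+1}=w_k$. Since $u_1\ge\dots\ge u_{k+1}$, we have $V_p(P)=\E_P\max_{i\le k+1}u_iY_{a_i}$, that is,
\[
V_p(P)=1-\int_0^1\prod_{i:\,u_i>y}\bigl(1-\mu_{a_i}(P)\bigr)\,dy.
\]
Each product runs over a prefix of the list. For a given $k$, listing the arms of largest mean in decreasing order therefore minimizes all the products at once. This is the greedy order, unless some mean is $1$, in which case probing nothing is optimal. Cases (ii) and (iii) then optimize over $k$.
\end{IEEEproof}

\subsection{Changing the distributions}
Let $d_a(P,Q)=\int_0^1(F^P_a(y)-F^Q_a(y))^+dy$, where $v^+=\max\{v,0\}$. Note that $\mu_a(Q)-\mu_a(P)\le d_a(P,Q)$.

\begin{lemma}\label{lem:cmp}
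For every plan $p$ and every $\tau$,
\begin{align*}
V_p(Q,\tau)-V_p(P,\tau)&\le\sum_{i=1}^k\rho_{a_i}(P)\,d_{a_i}(P,Q),\\
V_p(Q)-V_p(P)&\le\sum_{a\in A}d_a(P,Q).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Write $\phi_i=F^P_{a_i}(y/u_i)$ and $\psi_i=F^Q_{a_i}(y/u_i)$. Telescoping gives
\[
\prod_i\phi_i-\prod_i\psi_i\le\sum_i(\phi_i-\psi_i)^+\prod_{j<i}\phi_j.
\]
The $i$-th term vanishes for $y\ge u_i$. For $0\le y<u_i$ we have $\prod_{j<i}\phi_j\le\rho_{a_i}(P)$. Indeed, the right side is $1$ in the non-adaptive setting, and in the adaptive setting both sides are the probability of $i-1$ initial zeros. Integrating and using~\eqref{eq:int} proves the first bound. The second follows because~\eqref{eq:max} is nondecreasing and $1$-Lipschitz in $\tau$.
\end{IEEEproof}

\section{The Online Setting}
\subsection{The algorithm}
We recall~\cite[Algorithm~4]{xu}. Divide $[0,1]$ into $m$ cells of length $\epsilon=1/m$. Their midpoints form the mesh, and $\bar x_t$ is the midpoint of the cell containing $x_t$. The first $N$ visits to a cell are \emph{initial rounds}, which play each arm once without probing.

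In round $t$, let $n_a$ be the number of earlier observations of arm $a$ in the current cell. If the round is not initial, let $\tilde F_a$ be their empirical CDF, and define $Q$ by $F^Q_a(1)=1$ and
\[
F^Q_a(y)=\bigl(\tilde F_a(y)-c_a\bigr)^+,\qquad c_a=\sqrt{\frac{3\ln t}{2n_a}},
\]
for $0\le y<1$. If the arms are Bernoulli, so is $Q$. The algorithm runs the offline routine on $Q$ to get a plan $p$, and uses $\pi_t=(p,\mu_b(Q))$.

\subsection{Pooling nearby contexts}
Different arms are observed at different contexts within a cell. Correcting for this one arm at a time would lose a factor $K$, so we move the arms together.

\begin{lemma}\label{lem:pool}
Let $x$ lie in a cell $I$, and let each marginal $P_a$ be a finite mixture of distributions $D_{a|z}$ with $z\in I$. Then $|\mu_a(P)-\mu_{a|x}|\le L\epsilon$ for all $a$, and for all $p$ and $\tau$,
\[
|V_p(P,\tau)-V_p(D_x,\tau)|\le2L\epsilon.
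\]
In particular, $|V_p(P)-V_p(D_x)|\le3L\epsilon$.
\end{lemma}
\begin{IEEEproof}
The claim on means follows from~\eqref{eq:lip}. Since $V_p(P,\tau)$ is affine in each marginal, we may assume $P_a=D_{a|z_a}$ with $z_a\in I$. Start with all probed arms at context $x$. Move those with $z_a>x$ to the right together, leaving each behind at its $z_a$. Then do the same to the left. The steps have total length at most $\epsilon$.

In one step, the arms $a_i$ with $i$ in some set $J$ move from a common context $z$ to $z'$. Given the other outcomes, the maximum in~\eqref{eq:max} is $h(W)$, where $W=\max_{i\in J}u_iY_{a_i}$ and $h(v)=\max\{v,\gamma\}$ for a constant $\gamma$. So it suffices to show
\begin{equation}\label{eq:step}
|\E_{z'}h(W)-\E_zh(W)|\le2L|z'-z|.
\end{equation}

Put $\nu=w_k\mu_{b|z}$ and write $h(v)-h(\nu)=\theta(v)(v-\nu)$ with $\theta(v)\in[0,1]$. Consider the following randomized decision. Probe along the list until $W$ is known: to the end, or in the adaptive setting to the first $1$ at a position in $J$ if there is one. With probability $\theta(W)$, play an arm attaining $W$, which earns $W$. Otherwise finish the list and play $b$. At context $z'$ its expected throughput is
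\begin{multline*}
\E_{z'}h(W)+\nu-h(\nu)\\
+w_k(\mu_{b|z'}-\mu_{b|z})\,\E_{z'}[1-\theta(W)].
\end{multline*}
At context $z$ it is $\E_zh(W)+\nu-h(\nu)$. Applying~\eqref{eq:lip} to this decision and to the mean of $b$ gives~\eqref{eq:step}.
\end{IEEEproof}

\subsection{Regret analysis}
Call a decision $(p,\tau)$ \emph{bad} at a mesh point if its gap there is positive. Let $\Delta$ be the smallest such gap over the mesh. Let $L_e$ be the largest number, over mesh points, of arms that occur in bad decisions. The bounds involving $\Delta$ presuppose that a bad decision exists. Let $M\ge1$ be the throughput bound of~\cite{xu}, and put
\begin{align*}
B_1&=M^2(K-1)L_e\frac{2136}{\Delta}\ln T+\Bigl(\frac{\pi^2}{3}+1\Bigr)\alpha MN,\\
B_2&=93M\sqrt{N(K-1)T\ln T}+\Bigl(\frac{\pi^2}{3}+1\Bigr)\alpha MN.
\end{align*}

\begin{theorem}\label{thm}
In each of the cases (i)--(iii), for every $m\ge1$,
\begin{align}
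\Reg&\le\frac{36\,mKL_e\ln T}{\Delta}+4+\frac{27\alpha LT}{m},\label{eq:dep}\\
\Reg&\le6\sqrt{mKNT\ln T}+2+\frac{11\alpha LT}{m}.\label{eq:ind}
\end{align}
Consequently, if $B\in\{B_1,B_2\}$ satisfies $B\le\alpha LT$ and $m=\lceil27\sqrt{\alpha LT/B}\,\rceil$, then
\begin{equation}\label{eq:xu}
\Reg\le2B^{1/2}(\alpha LT)^{1/2}.
\end{equation}
\end{theorem}

The two instances of~\eqref{eq:xu} are the bounds of~\cite[Theorem~3]{xu}. As there, tuning the first one uses the values of $\Delta$ and $L_e$ for the mesh employed. The theorem is trivial for $T\le2$, so assume $T\ge3$. Write $\eta=(1+\alpha)L\epsilon$.

\begin{lemma}\label{lem:main}
Let $\cT$ be a random set of rounds such that the history $H_{t-1}$ before round $t$ determines whether $t\in\cT$. Suppose that in each cell, at most $\ell$ distinct arms are observed during the rounds of $\cT$. Then
\[
\E\sum_{t\in\cT}g(\pi_t|x_t)\le6\sqrt{m\ell K\ln T\cdot\E|\cT|}+2+3\eta T.
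\]
\end{lemma}
\begin{IEEEproof}
\emph{One round.} Fix a round $t$ that is not initial, with $\pi_t=(p,\tau)$ and $D=D_{x_t}$. Let $P_a$ be the average of the $n_a$ distributions from which the samples in $\tilde F_a$ were drawn. Let $p^\star$ be an optimal plan for $D$. Observation~\ref{obs} and Lemmas~\ref{lem:pool}, \ref{lem:cmp} and~\ref{lem:off}, in this order, give
\begin{align}
\alpha r^\star(x_t)&\le\alpha V_{p^\star}(P)+3\alpha L\epsilon\nonumber\\
&\le V_p(Q,\tau)+\sum_ad_a(Q,P)+3\alpha L\epsilon.\label{eq:a}
\end{align}

In the non-adaptive setting let $P'=P$. In the adaptive setting let $P'_a$ be whichever of $P_a$ and $D_a$ has the larger mean. Then $\rho_{a_i}(P')\le\rho_{a_i}(D)$ and $d_a(P',Q)\le d_a(P,Q)$. Lemmas~\ref{lem:cmp} and~\ref{lem:pool}, applied to $P'$, give
\begin{multline}\label{eq:b}
V_p(Q,\tau)\le V_p(D,\tau)\\+\sum_{i=1}^k\rho_{a_i}(D)\,d_{a_i}(P,Q)+2L\epsilon.
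\end{multline}
Finally, $\tau-\mu_b(D)\le d_b(P,Q)+L\epsilon$, so~\eqref{eq:true} gives
\begin{equation}\label{eq:c}
V_p(D,\tau)\le r(\pi_t|x_t)+\rho_b(D)\,d_b(P,Q)+L\epsilon.
\end{equation}

Let $\lambda_{a,t}$ be the Lebesgue measure of the set of $y\in[0,1)$ with $|\tilde F_a(y)-F^P_a(y)|>c_a$. Outside this set, $0\le F^P_a-F^Q_a\le2c_a$. Hence
\[
d_a(Q,P)+\rho_a(D)\,d_a(P,Q)\le2c_a\rho_a(D)+\lambda_{a,t}.
\]
Let $O_t$ be the set of arms observed in round $t$, so that $\rho_a(D)=\Pr(a\in O_t\mid H_{t-1})$. Put $\beta(n)=\sqrt{6\ln T/n}$ for $n\ge1$, so that $2c_a\le\beta(n_a)$. Adding~\eqref{eq:a}--\eqref{eq:c} yields
\begin{equation}\label{eq:round}
g(\pi_t|x_t)\le\E\Bigl[\sum_{a\in O_t}\beta(n_a)\Bigm|H_{t-1}\Bigr]+\sum_a\lambda_{a,t}+3\eta.
\end{equation}
This also holds in initial rounds if we set $\beta(0)=1$ and $\lambda_{a,t}=0$.

\emph{The exceptional levels.} We use the Azuma--Hoeffding inequality~\cite[Lemma~A.7]{cbl}: if each martingale difference $Z_j$ lies in an interval of length $1$ determined by the past, then $\Pr(|Z_1+\dots+Z_n|>nc)\le2e^{-2nc^2}$ for $c>0$.

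Fix an arm $a$, a cell and a level $y$. If the $j$-th observation of $a$ in the cell has value $Y$ and is taken at context $z$, put $Z_j=\mathbf 1\{Y\le y\}-F^{D_z}_a(y)$. If there is no such observation, put $Z_j=0$. The algorithm commits to each observation before seeing its value, so the inequality applies. A union bound over the possible values $n<t$ of $n_a$ gives
\[
\Pr\bigl(|\tilde F_a(y)-F^P_a(y)|>c_a\bigr)\le t\cdot2t^{-3}.
\]
Integrating over $y$ gives $\E\lambda_{a,t}\le2t^{-2}$. All rounds $t\le N$ are initial, so
\[
\E\sum_{t,a}\lambda_{a,t}\le2N\sum_{t>N}t^{-2}\le2.
\]

\emph{Counting observations.} Suppose a cell--arm pair is observed in $q\ge1$ rounds of $\cT$. Its counter takes distinct values in these rounds, so its terms $\beta(n_a)$ sum to at most
\[
1+\sum_{n=1}^q\beta(n)\le1+\sqrt{24q\ln T}\le6\sqrt{q\ln T}.
\]
There are at most $m\ell$ such pairs, and their numbers $q$ sum to at most $K|\cT|$. By Cauchy--Schwarz,
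\[
\sum_{t\in\cT}\sum_{a\in O_t}\beta(n_a)\le6\sqrt{m\ell K|\cT|\ln T}.
\]
Now multiply~\eqref{eq:round} by $\mathbf 1\{t\in\cT\}$, sum over $t$, take expectations, and use $\E\sqrt{|\cT|}\le\sqrt{\E|\cT|}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm}]
Since $1/\alpha<2.6$, we have $\eta\le3.6\,\alpha L/m$. Lemma~\ref{lem:main} with all rounds and $\ell=N$ gives~\eqref{eq:ind}.

Next let $\cT$ be the set of rounds in which $\pi_t$ is bad at $\bar x_t$, so that we may take $\ell=L_e$. Put
\[
G=\E\sum_{t\in\cT}g(\pi_t|\bar x_t),\qquad C=\frac{36\,mKL_e\ln T}{\Delta}.
\]
Then $\E|\cT|\le G/\Delta$. By~\eqref{eq:lip}, the gaps at $x_t$ and $\bar x_t$ differ by at most $\eta/2$. Lemma~\ref{lem:main} therefore gives
\[
G\le\sqrt{CG}+2+\tfrac72\eta T.
\]
As $\sqrt{CG}\le(C+G)/2$, we get $G\le C+4+7\eta T$. Together with $\Reg\le G+\eta T/2$, this proves~\eqref{eq:dep}.

For~\eqref{eq:xu}, put $s=\sqrt{\alpha LT/B}\ge1$, so that $27s\le m\le28s$. The last term of~\eqref{eq:dep} or~\eqref{eq:ind} is at most $\alpha LT/s=sB$. Using $K\le2(K-1)$ and $\Delta\le1\le L_e$, the other terms are at most
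\begin{align*}
2016\,s(K-1)L_e\ln T/\Delta+4&\le sB_1,\\
45\,s\sqrt{N(K-1)T\ln T}+2&\le sB_2,
\end{align*}
respectively. The total is at most $2sB=2\sqrt{B\alpha LT}$.
\end{IEEEproof}

\subsection{Comparison with the original statement}\label{sec:scope}
The following remarks are not used in the proof.

\begin{remark}[The mesh]
The theorem in~\cite{xu} leaves $\epsilon$ to its proof, which takes $\epsilon=\sqrt{B/(\alpha LT)}$. Our mesh is finer by a constant factor, to pay for the variation within cells. If round $t$ is treated as taking place at $\bar x_t$, as in that proof, then $P=D$. Lemma~\ref{lem:pool} and all terms in $\eta$ disappear, and our argument bounds the regret at the mesh points by $mB$. Adding $\alpha\epsilon LT$ for the movement of the benchmark gives $B/\epsilon+\alpha\epsilon LT$, so the original $\epsilon$ then works too.
\end{remark}

\begin{remark}[The condition on $B$]
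The condition $B\le\alpha LT$ says that the original $\epsilon$ is at most $1$, which is implicit in~\cite{xu}. It can be omitted when $L\ge1/2$, since if it fails then the right side of~\eqref{eq:xu} exceeds $\alpha T$. It cannot be omitted for all $L$: an instance that ignores the context satisfies~\eqref{eq:lip} for every $L>0$, and the bound tends to $0$ with $L$.
\end{remark}

\begin{remark}[The gap parameters]
As defined in~\cite{xu}, $L_e$ equals $N$, because probing $K$ arms earns nothing. Ours is no larger. Our $\Delta$ is the $\Delta(\min)$ of~\cite{xu}, restricted to positive gaps of decisions $(p,\tau)$, which only strengthens the bound. However, decisions with no probe must count, and the printed definition omits them. To see this, take $\alpha=1$, $K=2$ and two Bernoulli arms with means above $3/4$. Every decision that probes has gap at least $1/4$. The omission would then promise regret $O(\sqrt{T\ln T})$ for two-armed Lipschitz contextual bandits, against the usual $\Omega(T^{2/3})$ lower bound~\cite{slivkins}. The same lower bound shows that $K\ge2$ is needed.
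\end{remark}

\begin{remark}[The correction in case (iii)]\label{rem:fix}
The theorem in~\cite{xu} claims $\alpha=1$ for Bernoulli arms with the routine of case (i). This is false. Take $K=N=2$, a constant context and both means equal to $1/2$. Under any optimistic $Q$ we have $f(S_1)=\max_a\mu_a(Q)>0$, so the routine always probes one arm. It earns at most $\frac12\cdot\frac34$ in expectation, while playing without probing earns $\frac12$. The exact regret is therefore linear in $T$. Selecting the greedy set by its value, as in case (iii), restores the claim. Cases (i) and (ii) use the printed algorithms.
\end{remark}

\section{Conclusion}
We gave a self-contained proof of the regret bounds of Xu, Zhang and Zheng for joint probing and play. An integral formula reduces the regret of a round to the confidence widths of the arms actually observed. A single count of observations, applied to two sets of rounds, then gives both bounds for both kinds of probing. Adaptive probing with general link rates is outside the original theorem and is not covered here, since its optimal policies need not be plans.

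\end{document}
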